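\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Rb{\overline{\mathbb{R}}}
\def\F{\mathbb{F}}
\def\K{\mathcal{K}}
\def\Pk{\mathcal{P}}
\def\V{\mathcal{V}}
\DeclareMathOperator{\spn}{span}

\title{Finite Newton-Step Generation with One Curvature Direction for Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many curvature directions a method must store in order to generate the Newton step on a strictly convex quadratic problem when it has no control over its step lengths. Ansari-\"Onnestam and Forsgren showed that two directions give the Newton step at iteration $r$, where $r$ is the dimension of the Krylov subspace generated by the initial gradient. We show that one direction suffices. Their iteration count is retained by a quasi-Newton matrix built from a single direction. More significantly, no second direction has to be stored. A method that combines only the current gradient, the latest step and the latest gradient difference generates the Newton step at iteration $\lceil 3r/2\rceil-1$ for arbitrary nonzero step lengths. This is optimal to within three iterations: no method that stores one direction can guarantee the Newton step before iteration $\lfloor 3r/2\rfloor-3$, however its coefficients are computed. The least number of stored directions is therefore one for finite generation and, when $r\ge8$, two for generation at iteration $r$. The analysis is in exact arithmetic.
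\end{abstract}

\noindent\textbf{Key words.} quasi-Newton method, memoryless method, unconstrained quadratic problem, finite termination, lower bound.

\section{Introduction}

Let $H$ be a symmetric positive definite $n\times n$ matrix, and let $x^*$ denote the solution of
\begin{equation}\label{qp}
\mathop{\mathrm{minimize}}_{x\in\R^n}\quad \tfrac12x^THx+c^Tx. \tag{QP}
\end{equation}
We study iterations $x_{k+1}=x_k+\alpha_kp_k$ in which the method selects $p_k$, after which an arbitrary step length $\alpha_k$ is imposed. With $g_k=Hx_k+c$, the Newton step at $x_k$ is
\[
d_k=x^*-x_k=-H^{-1}g_k .
\]
The aim is to obtain $p_k=d_k$, so that a unit step solves \eqref{qp}.

Ansari-\"Onnestam and Forsgren \cite[Theorem 5.1]{AF} achieve this for all $k\ge r$, where $r$ is the dimension of the Krylov subspace generated by $g_0$ and $H$. Their quasi-Newton matrix agrees with $H$ along two directions, whereas one is enough under exact line search. This leaves open whether the second direction is needed.

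We show that it is not needed, and we determine the cost of discarding it. Removing it from the quasi-Newton matrix costs nothing. Removing it from storage altogether raises the optimal iteration count from $r$ to $3r/2+O(1)$. The upper and lower bounds behind the latter statement are our main results. Both rest on describing the stored direction as a rational function of $H$ applied to the Newton step. For the upper bound, the poles of this function are kept real, so that they can be removed one at a time whatever the step lengths. For the lower bound, we show that no useful description of degree much below $r/2$ can be prepared while the Krylov subspace is being explored.

Section~\ref{sec:background} defines the class of methods and discusses earlier work. Section~\ref{sec:matrix} treats quasi-Newton matrices built from one direction. Section~\ref{sec:rational} develops the rational representation, and Section~\ref{sec:method} uses it to construct the memoryless method. The lower bound is proved in Section~\ref{sec:lower}.

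\section{Background}\label{sec:background}

Assume that $g_0\ne0$, and let $\K_k=\spn\{g_0,Hg_0,\dots,H^{k-1}g_0\}$, with $\K_0=\{0\}$. Let $\chi$ be the monic polynomial of least degree with $\chi(H)g_0=0$, and let $r$ be its degree. Then $\chi(0)\ne0$, $\K_k=\K_r$ for $k\ge r$, and $\chi(H)$ vanishes on $\K_r$. We write $\hat x_k$ for the minimizer over $x_0+\K_k$ and $\hat g_k$ for the gradient there. Then $\hat g_k\in\K_{k+1}$, $\hat g_k\perp\K_k$, and $\hat x_k=x^*$ for $k\ge r$. The method of conjugate gradients computes these points, for $k<r$, from $q_0=-g_0$ and
\begin{equation}\label{cg}
q_k=-\hat g_k+\frac{\hat g_k^THq_{k-1}}{q_{k-1}^THq_{k-1}}q_{k-1},\qquad
\hat x_{k+1}=\hat x_k-\frac{\hat g_k^Tq_k}{q_k^THq_k}q_k ,
\end{equation}
see, e.g., \cite[Chapter 5]{NW}.

\subsection{Methods that store few directions}

A nonzero step reveals the product $Hp_k=(g_{k+1}-g_k)/\alpha_k$. The following definition limits how many such products are kept, and allows them to be combined freely.

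\begin{definition}\label{def:method}
An \emph{$m$-direction method} starts with $U_0=\{0\}$. At iteration $k$ it selects
\[
p_k\in\spn\{g_k\}+U_k+HU_k .
\]
It then receives $\alpha_k\ne0$ and $g_{k+1}$, and selects a subspace
\[
U_{k+1}\subseteq U_k+\spn\{p_k\},\qquad \dim U_{k+1}\le m.
\]
Each selection may be any function of $x_0$ and of all gradients and step lengths received so far.
\end{definition}

\begin{definition}
Let $N_m(r)$ be the least $N$ for which some $m$-direction method gives $p_k=d_k$ for all $k\ge N$, for every instance of \eqref{qp} with $\deg\chi=r$ and all nonzero step lengths. A method that has reached $x^*$ is understood to continue with $p_k=0$.
\end{definition}

The one-direction methods include the memoryless versions of BFGS, of the symmetric rank-one method and of the rest of the Broyden class, with any scaling. They also include all nonlinear conjugate gradient methods of the form $p_k=-g_k+\beta_kp_{k-1}$. The algorithm of \cite{AF} is a two-direction method, by \cite[Lemmas 5.1 and A.2]{AF}. Its main theorem thus gives $N_2(r)\le r$.

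\subsection{Finite termination without exact line search}

For limited-memory quasi-Newton methods with exact line search, finite termination is analyzed by Kolda, O'Leary and Nazareth \cite{KON} and by Ek and Forsgren \cite{EF}. With full memory the line search can be dispensed with, as in the method of Davidon \cite{Dav} and the multisecant methods of Scieur et al.\ \cite{SLPB}. Dixon \cite{Dix} and Nazareth \cite{Naz} generate conjugate directions by short recurrences without line search. Their methods carry a correction to the iterate in addition to the vectors of the recurrence. Liu et al.\ \cite{LNLS} give a memoryless method that terminates for $n=2$ if the first step is exact.

A different route to termination is to choose the step lengths of a gradient method from spectral information, see Fletcher \cite{Fle} and, for $n=3$, Xie et al.\ \cite{XLSY}. That route is closed here, since the step lengths are imposed. We do use the underlying fact that inner products of gradients determine $\chi$, which is also the basis of minimal polynomial extrapolation \cite{CJ}. We know of no earlier bound on $N_1(r)$ of order $3r/2$, from above or from below.

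\section{One direction in the quasi-Newton matrix}\label{sec:matrix}

For $\sigma>0$, let $B(0,\sigma)=\sigma I$ and
\[
B(u,\sigma)=\sigma\Bigl(I-\frac{uu^T}{u^Tu}\Bigr)+\frac{Huu^TH}{u^THu},\qquad u\ne0 .
\]
This is the memoryless BFGS matrix, and it is the matrix of \cite{AF} with one column in place of two. It agrees with $H$ on $u$. It is positive definite, since its two terms are positive semidefinite with no common null vector.

We first observe that such matrices give the Newton step as early as in \cite{AF}, under the same hypotheses. The proof follows Dixon's idea \cite{Dix} of tracking the points that exact line search would have produced.

\begin{proposition}\label{prop:matrix}
Let $w_k=\hat x_k-x_k$, and let $B(w_k,\sigma_k)p_k=-g_k$, with arbitrary $\sigma_k>0$ and arbitrary step lengths. Then $p_k=d_k$ for $k\ge r$. The iteration requires only the products $Hp_k$, and hence only gradients if the step lengths are nonzero.
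\end{proposition}

\begin{proof}
Assume inductively that $x_k\in x_0+\K_k$. Then $w_k\in\K_k$, so that $\hat g_k^Tw_k=0$. Let
\[
z_k=\hat g_k-\frac{\hat g_k^THw_k}{w_k^THw_k}w_k,
\]
or $z_k=\hat g_k$ if $w_k=0$. As $z_k^THw_k=0$, the matrix $B(w_k,\sigma_k)$ maps $z_k$ to $\sigma_k\hat g_k$. It maps $w_k$ to $Hw_k=\hat g_k-g_k$. Hence $p_k=w_k-z_k/\sigma_k\in\K_{k+1}$, which continues the induction. For $k\ge r$ we have $z_k=0$ and $p_k=w_k=d_k$.

For $k<r$, the expression for $p_k$ gives $H\hat g_k$ in terms of $Hp_k$ and $Hw_k$. If $q_{k-1}$ and $Hq_{k-1}$ have been stored, then \eqref{cg} gives $q_k$, $Hq_k$, $\hat x_{k+1}$ and $\hat g_{k+1}$. These determine $w_{k+1}$ and $Hw_{k+1}$.
\end{proof}

This iteration still stores the second direction $q_{k-1}$. To do without it, we recover $\chi$ from scalars.

\begin{lemma}\label{lem:moments}
Let $k\le r$, and suppose that $g_j=G_j(H)g_0$ for $j\le k$, where $G_j$ is a known polynomial of degree exactly $j$. Then the numbers $g_j^Tg_j$ and $g_j^Tg_{j-1}$, $j\le k$, determine whether $k=r$. If $k=r$, they determine $\chi$.
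\end{lemma}

\begin{proof}
Let $m_i=g_0^TH^ig_0$. The number $g_j^Tg_{j-1}$ is a known linear combination of $m_0,\dots,m_{2j-1}$ whose last coefficient is nonzero. The same holds for $g_j^Tg_j$ and $m_0,\dots,m_{2j}$. We thus obtain $m_0,\dots,m_{2k}$, that is, the Gram matrix of $g_0,\dots,H^kg_0$. This matrix is nonsingular for $k<r$. For $k=r$, its null space is spanned by the coefficient vector of $\chi$.
\end{proof}

Carrying out minimal polynomial extrapolation \cite{CJ} recursively now gives a first, slow, one-direction method.

\begin{proposition}\label{prop:slow}
There is a one-direction method with matrices of the form $B(\cdot,\sigma_k)$ that gives $p_k=d_k$ for $k\ge2r-1$, for arbitrary $\sigma_k>0$ and $\alpha_k\neq0$.
\end{proposition}

\begin{proof}
For $k<2r-1$, use $B(0,\sigma_k)$. With $a_k=\alpha_k/\sigma_k$, this gives $g_{k+1}=(I-a_kH)g_k$ and $d_{k+1}=d_k+a_kg_k$. By Lemma~\ref{lem:moments}, $\chi$ is known at iteration $r$. The identity $d_k=u_k+\psi_k(H)g_k$ holds for $k=r$ with $u_r=0$ and $\psi_r(\lambda)=(\chi(\lambda)/\chi(0)-1)/\lambda$. It is preserved by
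\[
\psi_{k+1}(\lambda)=\frac{\psi_k(\lambda)-\psi_k(1/a_k)}{1-a_k\lambda},\qquad
u_{k+1}=u_k+\bigl(a_k+\psi_k(1/a_k)\bigr)g_k .
\]
The polynomial $\psi_{2r-1}$ is constant, so that $d_{2r-1}$ is known. From then on, use $B(d_k,\sigma_k)$, which is available since $Hd_k=-g_k$ and $d_{k+1}=(1-\alpha_k)d_k$.
\end{proof}

The second stage of this method takes about $r$ iterations. The next two sections halve that number.

\section{Rational representations of directions}\label{sec:rational}

The degree of a rational function $f=D/C$ in lowest terms is $\max\{\deg C,\deg D\}$. We wish to write $u=f(H)d$, but a pole of $f$ may be an eigenvalue of $H$. We therefore use the following notion.

\begin{definition}
A real rational function $f=D/C$, in lowest terms, \emph{links} $d$ to $u$ if $C(H)u=D(H)d$.
\end{definition}

\begin{lemma}\label{lem:link}
The following statements hold.
\begin{enumerate}
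\item[(i)] If $d=C(H)h$ and $u=D(H)h$ for a vector $h$ and polynomials $C\ne0$ and $D$, then $D/C$ links $d$ to $u$. Conversely, if $D/C$ is in lowest terms and links $d$ to $u$, then such an $h$ exists, and $h\in\K_r$ if $d,u\in\K_r$.
\item[(ii)] If $f$ links $d$ to $u$, then $(a+b\lambda)f+\eta\lambda$ links $d$ to $au+bHu+\eta Hd$.
\item[(iii)] If $\varphi$ is nonconstant and links $d$ to $p$, then $\varphi/(1-\alpha\varphi)$ links $d-\alpha p$ to $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part of (i), absorb the greatest common divisor of $C$ and $D$ into $h$. For the converse, take polynomials with $PC+QD=1$ and put $h=P(H)d+Q(H)u$. Parts (ii) and (iii) follow from (i), applied with the same $h$ to the pairs $(C,(a+b\lambda)D+\eta\lambda C)$ and $(C-\alpha D,D)$.
\end{proof}

If a nonzero constant links $d_k$ to a known vector, then the Newton step is known. By (iii), taking a step leaves the degree of the link unchanged, whatever the step length. By (ii), the degree can be lowered by cancelling a pole, but only a real one. We therefore work in a class whose poles remain real.

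\begin{definition}
Let $\Pk_m$ be the set of rational functions of degree $m$ of the form
\begin{equation}\label{pick}
f(\lambda)=\gamma+\delta\lambda+\sum_{i=1}^j\frac{\omega_i}{\mu_i-\lambda},
\end{equation}
where $\gamma\in\R$, $\delta\ge0$, $\omega_i>0$ and $\mu_1<\dots<\mu_j$. Here $j=m$ if $\delta=0$, and $j=m-1$ otherwise.
\end{definition}

These are the rational Pick functions \cite{Don}. By Lemma~\ref{lem:pick}, $\Pk_m$ is invariant under $\varphi\mapsto\varphi/(1-\alpha\varphi)$ for $m\ge1$. The next lemma is a variant of the classical Nevanlinna reduction of such functions.

\begin{lemma}\label{lem:reduce}
Let $f\in\Pk_m$, $m\ge1$, link $d$ to $u$, and let $g=-Hd$. Define
\begin{equation}\label{reduce}
(\varphi,v)=
\begin{cases}
\bigl(f-\delta\lambda,\ u+\delta g\bigr), & \text{if }\delta>0,\\[3pt]
\bigl((\lambda-\mu_1)f-\gamma\lambda,\ Hu-\mu_1u+\gamma g\bigr), & \text{if }\delta=0 .
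\end{cases}
\end{equation}
Then $\varphi\in\Pk_{m-1}$, $\varphi(\infty)$ is finite, and $\varphi$ links $d$ to $v$. Moreover, $\varphi(0)=0$ if and only if $f(0)=0$. If $\delta=0$, the same is true of
\begin{equation}\label{reduce2}
(\varphi,v)=\bigl((\mu_m-\lambda)f+\gamma\lambda,\ \mu_mu-Hu-\gamma g\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The link follows from Lemma~\ref{lem:link}(ii). The other claims are immediate if $\delta>0$. If $\delta=0$, then
\[
\varphi(\lambda)=-\gamma\mu_1-\sum_{i=1}^m\omega_i+\sum_{i=2}^m\frac{\omega_i(\mu_i-\mu_1)}{\mu_i-\lambda},
\]
which belongs to $\Pk_{m-1}$ and is finite at infinity. If $\mu_1\ne0$, then $\varphi(0)=-\mu_1f(0)$, where both sides may be infinite. If $\mu_1=0$, then $f(0)=\infty$ and $\varphi(0)=-\omega_1\ne0$. The argument for \eqref{reduce2} is the same, with weights $\omega_i(\mu_m-\mu_i)$, $i<m$.
\end{proof}

Repeated reduction thus ends with a nonzero constant precisely when $f(0)\ne0$. The link obtained by merely recording the iteration will have $f(0)=0$. Once $\chi$ is known, this can be repaired without raising the degree, provided that the degree is at least $r/2$.

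\begin{proposition}\label{prop:perturb}
Let $2m\ge r$, and let $f=D/C\in\Pk_m$ be in lowest terms, with $f(0)=0$ and $f(\infty)$ finite. Suppose that $f$ links $d\in\K_r$ to $u\in\K_r$. There are unique polynomials $C_1$ and $D_1$ with
\[
CD_1-DC_1=\chi,\qquad \deg C_1\le m-1,\qquad \deg D_1\le m.
\]
For all sufficiently small $\varepsilon>0$, the function $f^\varepsilon=(D+\varepsilon D_1)/(C+\varepsilon C_1)$ belongs to $\Pk_m$. Whenever $\varepsilon>0$ and $f^\varepsilon\in\Pk_m$, it links $d$ to $u$, is finite at infinity, and has $f^\varepsilon(0)\ne0$.
\end{proposition}

\begin{proof}
As $f(\infty)$ is finite, $\deg C=m$. The linear map $(C_1,D_1)\mapsto CD_1-DC_1$ takes a space of dimension $2m+1$ into the polynomials of degree at most $2m$. If $CD_1=DC_1$, then $C$ divides $C_1$, so that $C_1=D_1=0$. The map is therefore bijective, and $\chi$ lies in its range.

The polynomial $C$ has $m$ simple real zeros. So does $C+\varepsilon C_1$ for small $\varepsilon$, and the weights in \eqref{pick} depend continuously on $\varepsilon$. Hence $f^\varepsilon\in\Pk_m$.

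If $f^\varepsilon\in\Pk_m$, then the quotient defining it is in lowest terms, with a denominator of degree $m$. With $h\in\K_r$ from Lemma~\ref{lem:link}(i),
\[
(C+\varepsilon C_1)(H)u-(D+\varepsilon D_1)(H)d=-\varepsilon\chi(H)h=0 .
\]
Finally, $D(0)=0$ gives $C(0)D_1(0)=\chi(0)\ne0$, so that the numerator of $f^\varepsilon$ does not vanish at zero.
\end{proof}

\section{A memoryless method without exact line search}\label{sec:method}

During the first $r$ iterations, the method must enlarge the Krylov subspace at every step and arrive with a link of degree about $r/2$, although $r$ is not known in advance. Algorithm~\ref{alg} does so by letting the degree grow at every other iteration only. It then applies Proposition~\ref{prop:perturb} once, and lowers the degree at each remaining iteration. The stored direction $u_k$ is the previous search direction.

\begin{algorithm}[ht]
\caption{A memoryless method for \eqref{qp}}\label{alg}
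\begin{algorithmic}
\Require $x_0\in\R^n$
\State $k\gets0$; \quad $u_0\gets0$; \quad $f_0\gets0$;
\While{$g_k\ne0$}
 \If{$k=r$, as detected by Lemma~\ref{lem:moments},}
  \State Replace $f_k$ by $f_k^\varepsilon\in\Pk_{\lceil r/2\rceil}$ from Proposition~\ref{prop:perturb};
 \EndIf
 \If{$k<r$ and $k$ is even}
  \State $(\varphi_k,p_k)\gets(f_k,u_k)$;
 \Else
  \State $(\varphi_k,p_k)\gets$ the pair \eqref{reduce} formed from $f_k$, $u_k$ and $g_k$;
 \EndIf
 \If{$k<r$}
  \State Choose any $\beta_k>0$; \quad $\varphi_k\gets\varphi_k+\beta_k\lambda$; \quad $p_k\gets p_k-\beta_kg_k$;
 \ElsIf{$\varphi_k$ is constant}
  \State $p_k\gets p_k/\varphi_k$;
  \State Leave the loop, and use $p_{j+1}=(1-\alpha_j)p_j$ for all $j\ge k$;
 \EndIf
 \State Receive $\alpha_k\ne0$; \quad $x_{k+1}\gets x_k+\alpha_kp_k$; \quad evaluate $g_{k+1}$;
 \State $u_{k+1}\gets p_k$; \quad $Hu_{k+1}\gets(g_{k+1}-g_k)/\alpha_k$;
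 \State $f_{k+1}\gets\varphi_k/(1-\alpha_k\varphi_k)$; \quad $k\gets k+1$;
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every instance of \eqref{qp}, all $\beta_k>0$ and all nonzero step lengths, Algorithm~\ref{alg} is well defined and
\[
p_k\in\spn\{g_k,\ x_k-x_{k-1},\ g_k-g_{k-1}\},\qquad k\ge1.
\]
For $k\ge\lceil3r/2\rceil-1$, the direction $p_k$ is the Newton step, so that $\alpha_k=1$ gives $x_{k+1}=x^*$.
\end{theorem}

\begin{proof}
Each $p_k$ is a combination of $g_k$, $u_k$ and $Hu_k$, which gives the inclusion. We show by induction that, for $k\le r$ and before the replacement at $k=r$, there are known polynomials $G_k$ and $Y_k$ with
\begin{gather*}
d_k=G_k(H)d_0,\qquad u_k=Y_k(H)d_0,\qquad G_k(0)=1,\qquad Y_k(0)=0,\\
\deg G_k=k,\qquad f_k=Y_k/G_k\in\Pk_{\lceil k/2\rceil},\qquad f_k(\infty)\text{ finite}.
\end{gather*}
For $k=0$, take $G_0=1$ and $Y_0=0$. Assume that the claim holds for some $k<r$. Before $\beta_k\lambda$ is added, $\varphi_k$ is finite at infinity and belongs to $\Pk_{\lfloor k/2\rfloor}$. This is the hypothesis if $k$ is even, and follows from Lemma~\ref{lem:reduce} if $k$ is odd. After the addition, $\varphi_k$ has a simple pole at infinity and belongs to $\Pk_{\lfloor k/2\rfloor+1}=\Pk_{\lceil(k+1)/2\rceil}$.

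By construction, there are known scalars $a$, $b$ and $\eta$ with
\[
p_k=au_k+bHu_k+\eta Hd_k,\qquad \varphi_k=(a+b\lambda)f_k+\eta\lambda .
\]
Thus $Y_{k+1}=\varphi_kG_k=(a+b\lambda)Y_k+\eta\lambda G_k$ is a polynomial that vanishes at zero, and $p_k=Y_{k+1}(H)d_0$. Its degree is $k+1$ because of the pole of $\varphi_k$ at infinity. Since $\alpha_k\ne0$, the polynomial $G_{k+1}=G_k-\alpha_kY_{k+1}$ also has degree $k+1$. We have $f_{k+1}=Y_{k+1}/G_{k+1}$ and $f_{k+1}(\infty)=-1/\alpha_k$, and Lemma~\ref{lem:pick} completes the induction.

In particular, $g_k=G_k(H)g_0$. Hence $g_k\ne0$ for $k<r$, and Lemma~\ref{lem:moments} identifies $r$ and $\chi$ at iteration $r$. Let $m=\lceil r/2\rceil$. By Lemma~\ref{lem:link}(i), Proposition~\ref{prop:perturb} applies to $f_r$. After the replacement, the following holds for $k=r$:
\begin{equation}\label{second}
f_k\in\Pk_{r+m-k},\qquad f_k(0)\ne0,\qquad f_k\text{ links }d_k\text{ to }u_k .
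\end{equation}
If \eqref{second} holds and $k\le r+m-1$, then Lemma~\ref{lem:reduce} shows that $\varphi_k\in\Pk_{r+m-k-1}$ links $d_k$ to $p_k$ and that $\varphi_k(0)\ne0$. For $k<r+m-1$, the function $\varphi_k$ is nonconstant and has the same zeros as $f_{k+1}$. Lemmas~\ref{lem:link}(iii) and \ref{lem:pick} then give \eqref{second} for $k+1$.

At $k=r+m-1=\lceil3r/2\rceil-1$, the function $\varphi_k$ is a nonzero constant. The link reads $p_k=\varphi_kd_k$, so that the division gives the Newton step. The later directions are Newton steps because $d_{j+1}=(1-\alpha_j)d_j$.
\end{proof}

Between iterations, the algorithm keeps $x_k$, $g_k$, $u_k$, $Hu_k$ and $O(r)$ scalars. It needs no prior information on $H$ or $r$. Its only non-arithmetic operation is to compute a real zero of a polynomial, namely the pole used in \eqref{reduce}.

\subsection{A positive definite formulation of Algorithm~\ref{alg}}

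Theorem~\ref{thm:upper} does not assert that every $p_k$ is a descent direction. This can be arranged by excluding two further values of each step length.

\begin{corollary}\label{cor:pd}
Algorithm~\ref{alg} has a variant, with the same conclusions, in which $B_kp_k=-g_k$ for symmetric positive definite matrices $B_k$, provided that each $\alpha_k$ avoids at most two nonzero values. These values are fixed before $\alpha_k$ is chosen.
\end{corollary}

\begin{proof}
It suffices to obtain $g_k^Tp_k<0$, since we may then take
\[
B_k=I-\frac{p_kp_k^T}{p_k^Tp_k}-\frac{g_kg_k^T}{g_k^Tp_k}.
\]
For $k<r$, choose $\beta_k$ sufficiently large. The Newton step is a descent direction. It remains to treat $k\ge r$ with $m=\deg f_k\ge2$. By induction $u_k\ne0$, so that $g_k^Tu_k=0$ for only one value of $\alpha_{k-1}$. At most one further value makes $f_k(\infty)$ infinite. For all other values, $\delta=0$, and the vectors in \eqref{reduce} and \eqref{reduce2} have the sum $(\mu_m-\mu_1)u_k$. One of them, say $v$, is therefore not orthogonal to $g_k$, and we use that reduction. If $g_k^Tv>0$, we offer the direction $-v$ and treat a step $\alpha$ along it as the step $-\alpha$ along $v$. The proof of Theorem~\ref{thm:upper} is unaffected.
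\end{proof}

\section{A lower bound for one-direction methods}\label{sec:lower}

Fix $r\ge4$ and let $s=\lfloor r/2\rfloor$. Let $J$ be the $r\times r$ tridiagonal matrix with diagonal entries $3$ and off-diagonal entries $1$. We consider the instances
\begin{equation}\label{hard}
H_t=J+te_re_r^T,\qquad c=e_1,\qquad x_0=0,\qquad t\in[0,1].
\end{equation}
The eigenvalues of $H_t$ lie in $[1,6]$, and $\K_k=\spn\{e_1,\dots,e_k\}$ for $k\le r$. The polynomial $\chi$ is therefore
\[
\chi_t(\lambda)=\det(\lambda I-H_t)=\chi_0(\lambda)-t\pi(\lambda),
\]
where $\pi$ is the characteristic polynomial of the leading block of $J$ of order $r-1$. The three-term recurrence for these determinants shows that $\chi_0$ and $\pi$ are coprime.

The parameter $t$ stays hidden from the method until $g_r$ is evaluated, so we first treat it as an indeterminate. Let $\F=\R(t)$ and $\Rb=\R\cup\{\infty\}$. The polynomial $\chi_t$ is linear in $t$ with coprime coefficients. It is thus irreducible in $\R[\lambda,t]$ and, by Gauss's lemma, in $\F[\lambda]$. Fix a zero $\xi$ of $\chi_t$ in an algebraic closure of $\F$. Then
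\begin{equation}\label{minimal}
\text{no nonzero polynomial in $\F[\lambda]$ of degree less than $r$ vanishes at $\xi$.}
\end{equation}
Since $t=\chi_0(\xi)/\pi(\xi)$, no nonzero polynomial in $\R[\lambda]$ vanishes at $\xi$ either. All degrees below refer to $\lambda$.

\begin{definition}
An \emph{alias} of $f\in\R(\lambda)$ is a function $\rho\in\F(\lambda)$ with $\rho\ne f$ and $\rho(\xi)=f(\xi)$. We call $f$ \emph{rigid} if every alias has degree at least $s-1$, and no alias of degree $s-1$ has a pole in $\Rb$.
\end{definition}

Aliases are the alternative links that become available when $\chi$ is known, such as $f^\varepsilon$ in Proposition~\ref{prop:perturb}. An alias never belongs to $\R(\lambda)$. By \eqref{minimal}, its degree is at least $r-\deg f$, so that every $f$ of degree at most one is rigid. The main step is to show that rigidity survives an iteration, even though the stored direction is selected after the step length is known.

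\begin{proposition}\label{prop:rigid}
Let $f\in\R(\lambda)$ be rigid with $f(0)=0$, and let $\varphi=(a+b\lambda)f+\eta\lambda$, where $a,b,\eta\in\R$. For all but finitely many $\alpha\ne0$, the function
\[
f_+=\frac{\theta f+\kappa\varphi}{1-\alpha\varphi}
\]
is rigid for all $\theta,\kappa\in\R$.
\end{proposition}

\begin{proof}
Let $\ell=a+b\lambda$. Then $f_+$ is the image of $f$ under the linear fractional map with matrix
\[
M=\begin{pmatrix}\theta+\kappa\ell&\kappa\eta\lambda\\-\alpha\ell&1-\alpha\eta\lambda\end{pmatrix},
\qquad \det M=(\theta+\kappa a)+(\kappa b-\alpha\eta\theta)\lambda .
\]
If $\det M$ is the zero polynomial, then $f_+=\kappa\eta\lambda/(1-\alpha\eta\lambda)$, which is rigid. Assume therefore that $\det M\ne0$. Let $\rho_+=D_+/C_+$, in lowest terms, be an alias of $f_+$ of degree at most $s-1$. We must show that it has degree $s-1$ and no pole in $\Rb$, unless $\alpha$ lies in a finite set that depends only on $f$, $a$, $b$ and $\eta$.

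\emph{Step 1: $\rho_+$ comes from a fixed alias of $f$.}
Apply the adjugate of $M$, and put
\[
D=(1-\alpha\eta\lambda)D_+-\kappa\eta\lambda C_+,\qquad C=\alpha\ell D_++(\theta+\kappa\ell)C_+ .
\]
Since $M(\xi)$ is nonsingular, $\rho=D/C$ is an alias of $f$. The polynomial $E=bD+\eta C$ equals $(b+\alpha\eta a)D_++\eta(\theta+\kappa a)C_+$. Hence
\begin{equation}\label{degrees}
\deg C\le s,\qquad\deg D\le s,\qquad\deg E\le s-1 .
\end{equation}
We divide $C$, $D$ and $E$ by $\gcd(C,D)$, which preserves \eqref{degrees}.

Suppose that $(b,\eta)\ne(0,0)$ and that two aliases $D_1/C_1$ and $D_2/C_2$ of $f$ satisfy \eqref{degrees}. The polynomial $W=C_1D_2-C_2D_1$ vanishes at $\xi$, and
\[
bW=C_1E_2-C_2E_1,\qquad \eta W=E_1D_2-E_2D_1 .
\]
Thus $\deg W\le2s-1<r$, and $W=0$ by \eqref{minimal}. If $b=\eta=0$, then $M$ is constant and $\deg\rho\le s-1$. By \eqref{minimal}, there is again at most one such alias. In both cases, $\rho$ is independent of $\alpha$, $\theta$ and $\kappa$.

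Let
\[
S=\ell D+\eta\lambda C=aD+\lambda E,\qquad \nu=\max\{\deg C,\deg D,\deg(\lambda E)\}.
\]
Then
\begin{equation}\label{rhoplus}
\rho_+=\frac{\theta D+\kappa S}{C-\alpha S}.
\end{equation}
We count zeros with multiplicity in the algebraic closure of $\F$, and assign to a polynomial of degree $j\le\nu$ a zero of multiplicity $\nu-j$ at infinity. The degree of a quotient of two such polynomials is then $\nu$ minus the number of their common zeros. Since $f$ is rigid and $\deg\rho\le\nu$,
\begin{equation}\label{nu}
\nu\ge s-1,\quad\text{and if $\nu=s-1$, then $C$ has no zero in $\Rb$.}
\end{equation}

\emph{Step 2: the case $\ell=0$.}
Here $\theta\ne0$, since $\det M\ne0$. If $\eta=0$, then $\rho_+=\theta\rho$, and the claim follows from the rigidity of $f$. If $\eta\ne0$, then
\[
\rho_+=\frac{\theta D+\kappa\eta\lambda C}{(1-\alpha\eta\lambda)C}.
\]
The numerator is coprime to $C$. It vanishes at $1/(\alpha\eta)$ only if $\rho$ takes a real value there, which by Lemma~\ref{lem:real} happens for only finitely many $\alpha$. For all other $\alpha$,
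\[
\deg\rho_+=\max\{\deg D,\deg C+1\}=\nu .
\]
As $C$ has a zero at infinity, \eqref{nu} gives $\nu\ge s$. This contradicts $\deg\rho_+\le s-1$, so that no such alias exists.

In the remaining steps, $\ell\ne0$.

\emph{Step 3: $C$ and $S$ have at most one common zero.}
The finite common zeros are those of $\gcd(C,\ell D)=\gcd(C,\ell)$. Suppose that $b\ne0$. There is then at most one finite common zero. There is none at infinity: if $C$ and $S$ both had degree less than $\nu$, then the identities $\ell E=bS+a\eta C$ and $bD=E-\eta C$ would give the same for $\lambda E$ and $D$, contrary to the definition of $\nu$.

Suppose that $b=0$, so that $a\ne0$. There is then no finite common zero. If $C$ and $S$ both had degree at most $\nu-2$, then $\lambda E=\eta\lambda C$ and $aD=S-\eta\lambda C$ would have degree less than $\nu$, which is again impossible.

\emph{Step 4: every common zero of the numerator and denominator in \eqref{rhoplus} lies in $\Rb$.}
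Let $\mu$ be a finite common zero. The nonzero vector $(C(\mu),D(\mu),S(\mu))$ satisfies
\[
C(\mu)=\alpha S(\mu),\qquad \theta D(\mu)+\kappa S(\mu)=0 .
\]
These equations have real coefficients, and they are independent since $(\theta,\kappa)\ne(0,0)$. The vector is therefore a multiple of a real vector. If $E(\mu)\ne0$, it follows that
\[
\mu=\frac{S(\mu)-aD(\mu)}{bD(\mu)+\eta C(\mu)}\in\R .
\]
If $E(\mu)=0$, then $S(\mu)=aD(\mu)$ and $C(\mu)=\alpha aD(\mu)$, so that $D(\mu)\ne0$. This gives $\theta+\kappa a=0$ and $b+\alpha\eta a=0$. Hence $\det M=0$, a contradiction.

\emph{Step 5: conclusion.}
The function $S/C=\ell\rho+\eta\lambda$ does not belong to $\R(\lambda)$. By Lemma~\ref{lem:real}, for all but finitely many $\alpha$ it does not take the value $1/\alpha$ on $\Rb$. For such $\alpha$, the zeros of $C-\alpha S$ in $\Rb$ are exactly the common zeros of $C$ and $S$ in $\Rb$, with the same multiplicities. By Step 3, there is at most one.

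If there is none, then nothing cancels in \eqref{rhoplus}, by Step 4. Hence $\rho_+$ has degree $\nu\ge s-1$ and no pole in $\Rb$. If there is one, then $\nu\ge s$ by \eqref{nu}. Since $\deg\rho_+\le s-1$, some zero must cancel, and by Step 4 only this one can. Hence $\rho_+$ has degree $\nu-1\ge s-1$ and no pole in $\Rb$.
\end{proof}

We now apply the proposition to the iterations during which $t$ is hidden.

\begin{theorem}\label{thm:lower}
Let $r\ge4$, and consider any one-direction method. For $k=0,\dots,r-2$, there is a finite set $A_k$, depending only on the method and on $\alpha_0,\dots,\alpha_{k-1}$, with the following property. If $\alpha_k\notin A_k$ for these $k$, then for all but finitely many of the instances \eqref{hard}, and all later step lengths,
\[
x^*\notin x_k+\spn\{p_k\}\qquad\text{for every }k<\lfloor3r/2\rfloor-3 .
\]
\end{theorem}

\begin{proof}
Let $u_k$ span $U_k$, with $u_k=0$ if $U_k=\{0\}$. By Definition~\ref{def:method}, there are real coefficients with
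\[
p_k=a_ku_k+b_kH_tu_k+\eta_kH_td_k,\qquad u_{k+1}=\theta_ku_k+\kappa_kp_k .
\]
Define real polynomials by $G_0=1$, $Y_0=0$ and
\begin{equation}\label{rec}
\begin{gathered}
Z_k=(a_k+b_k\lambda)Y_k+\eta_k\lambda G_k,\\
G_{k+1}=G_k-\alpha_kZ_k,\qquad Y_{k+1}=\theta_kY_k+\kappa_kZ_k .
\end{gathered}
\end{equation}
Then $d_k=G_k(H_t)d_0$, $u_k=Y_k(H_t)d_0$ and $p_k=Z_k(H_t)d_0$. In addition, $G_k(0)=1$ and $Y_k(0)=Z_k(0)=0$. If $x^*=x_k+\zeta p_k$, then $R=G_k-\zeta Z_k$ satisfies $R(H_t)g_0=0$, so that
\begin{equation}\label{hit}
R(0)=1\qquad\text{and}\qquad \chi_t\text{ divides }R .
\end{equation}
Since $\deg R\le k+1$, this is impossible for $k\le r-2$.

For $k\le r-2$, the vectors $u_k$ and $p_k$ lie in $\spn\{e_1,\dots,e_{r-1}\}$, on which $H_t$ agrees with $J$. By induction, the gradients $g_0,\dots,g_{r-1}$ and all selections based on them are independent of $t$. We may therefore take the coefficients in \eqref{rec} independent of $t$ for $k\le r-2$. The function $Y_0/G_0=0$ is rigid. Let $A_k$ be the exceptional set of Proposition~\ref{prop:rigid} for $Y_k/G_k$, $a_k$, $b_k$ and $\eta_k$. If these sets are avoided, then $Y/G$ is rigid, where $G=G_{r-1}$ and $Y=Y_{r-1}$.

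Let $P,Q\in\F[\lambda]$ have degree at most $s-2$, and suppose that $\chi_t$ divides $PG+QY$ in $\F[\lambda]$. We claim that $PG+QY=0$. If $Q=0$, then $P(\xi)=0$, so that $P=0$ by \eqref{minimal}. Otherwise $Q(\xi)\ne0$, and $-P/Q$ agrees with $Y/G$ at $\xi$. Its degree is too small for it to be an alias, so that $-P/Q=Y/G$. This proves the claim.

Now let
\[
\V_j=\{PG+QY:\ P,Q\in\R[\lambda],\ \deg P\le j,\ \deg Q\le j\}.
\]
By the claim, the remainders modulo $\chi_t$ of a basis of $\V_{s-2}$ are linearly independent over $\F$. As $\chi_t$ is monic, their coefficients are polynomials in $t$. Some maximal minor of the coefficient matrix is thus a nonzero polynomial in $t$. Fix any $t\in[0,1]$ at which this minor does not vanish. Then no nonzero member of $\V_{s-2}$ is divisible by $\chi_t$.

For $k\ge r-1$, the coefficients in \eqref{rec} may depend on $t$. Whatever they are, $G_k,Y_k\in\V_{k-r+1}$ and $R\in\V_{k-r+2}$. Hence \eqref{hit} requires $k-r+2\ge s-1$, that is, $k\ge r+s-3=\lfloor3r/2\rfloor-3$.
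\end{proof}

The step lengths in Theorem~\ref{thm:lower} need not be unusual. They may be taken arbitrarily close to one, or to the values given by exact line search. The theorem also allows the method to know $r$, the matrix $J$ and any number of scalars from earlier iterations. Together with Theorem~\ref{thm:upper}, it gives the following summary.

\begin{corollary}\label{cor:all}
For $r\ge4$, we have $N_0(r)=\infty$, $N_m(r)=r$ for $m\ge2$, and
\[
\lfloor3r/2\rfloor-3\le N_1(r)\le\lceil3r/2\rceil-1 .
\]
In particular, $N_1(r)>r$ for $r\ge8$.
\end{corollary}

\begin{proof}
The bounds on $N_1(r)$ are Theorems~\ref{thm:upper} and \ref{thm:lower}. For $m\ge2$, the bound $N_m(r)\le r$ is \cite[Theorem 5.1]{AF}. Conversely, on \eqref{hard} with unit steps, $x_{r-1}+p_{r-1}$ is independent of $t$ for every $m$. The last component of $x^*$ is $\pm1/\det H_t$, which depends on $t$. Hence $N_m(r)\ge r$.

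If $m=0$, then $p_k$ is a multiple of $g_k$. The vector $g_0$ has nonzero components in $r$ eigenspaces of $H$, and so does every $g_k$ if each step length avoids at most $r$ values. Then $g_k$ is never an eigenvector, so that $p_k\ne d_k$.
\end{proof}

\section{Conclusion}

Two curvature directions are not required for finite Newton-step generation under arbitrary step lengths. The quasi-Newton matrix can be built from one direction with no increase in the iteration count. If only one direction may be stored, the latest step and gradient difference suffice, and the optimal count is $3r/2+O(1)$. A second stored direction therefore saves $r/2+O(1)$ iterations in the worst case, and further directions save none.

Algorithm~\ref{alg} relies on exact arithmetic, on $O(r)$ stored scalars and on polynomial zeros, and we make no claim about its numerical behavior. Our bounds on $N_1(r)$ differ by two for even $r$ and by three for odd $r$. We have also not determined whether the count $3r/2+O(1)$ can be attained with matrices that are positive definite and agree with $H$ on the stored direction. The matrices of Corollary~\ref{cor:pd} need not have the latter property.

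\appendix
\section{Some results on rational functions}

Two elementary facts are used above. The first is classical, see \cite{Don}, and a proof is included for completeness.

\begin{lemma}\label{lem:pick}
If $\varphi\in\Pk_m$ with $m\ge1$, and $\alpha\in\R$, then $\varphi/(1-\alpha\varphi)\in\Pk_m$.
\end{lemma}

\begin{proof}
The function $f=\varphi/(1-\alpha\varphi)$ is real and has degree $m$. By \eqref{pick}, $\operatorname{Im}\varphi>0$ in the open upper half-plane. There, $f$ is therefore finite, with
\[
\operatorname{Im}f=\frac{\operatorname{Im}\varphi}{|1-\alpha\varphi|^2}>0 .
\]
By conjugate symmetry, all finite poles of $f$ are real. Near such a pole $\mu$, let $\omega(\mu-\lambda)^{-j}$ be the leading term of $f$. Its imaginary part must be nonnegative on small upper half-circles centered at $\mu$, which forces $j=1$ and $\omega>0$. The same argument on large half-circles shows that the polynomial part of $f$ is $\gamma+\delta\lambda$ with $\delta\ge0$.
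\end{proof}

The second fact bounds the number of exceptional step lengths in Proposition~\ref{prop:rigid}.

\begin{lemma}\label{lem:real}
Let $\F=\R(t)$ and $\rho\in\F(\lambda)\setminus\R(\lambda)$. There are only finitely many $\mu\in\Rb$ with $\rho(\mu)\in\Rb$.
\end{lemma}

\begin{proof}
Write $\rho=D/C$ with coprime $C,D\in\R[\lambda,t]$. Since $\rho$ depends on $t$, the polynomial $W=C\,\partial_tD-D\,\partial_tC$ is nonzero. If $\mu\in\R$ and $\rho(\mu)\in\Rb$, then $C(\mu,\cdot)$ and $D(\mu,\cdot)$ are linearly dependent over $\R$. Hence $W(\mu,\cdot)$ vanishes identically, which is possible for only finitely many $\mu$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AF} A. Ansari-\"Onnestam and A. Forsgren. Finite Newton-step generation via subspace quasi-Newton methods for quadratic problems. arXiv:2407.03072, 2024.

\bibitem{CJ} S. Cabay and L. W. Jackson. A polynomial extrapolation method for finding limits and antilimits of vector sequences. \emph{SIAM J. Numer. Anal.} 13 (1976), 734--752.

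\bibitem{Dav} W. C. Davidon. Optimally conditioned optimization algorithms without line searches. \emph{Math. Program.} 9 (1975), 1--30.

\bibitem{Dix} L. C. W. Dixon. Conjugate gradient algorithms: quadratic termination without linear searches. \emph{J. Inst. Math. Appl.} 15 (1975), 9--18.

\bibitem{Don} W. F. Donoghue. \emph{Monotone Matrix Functions and Analytic Continuation}. Springer, 1974.

\bibitem{EF} D. Ek and A. Forsgren. Exact linesearch limited-memory quasi-Newton methods for minimizing a quadratic function. arXiv:1809.10590, 2018.

\bibitem{Fle} R. Fletcher. A limited memory steepest descent method. \emph{Math. Program.} 135 (2012), 413--436.

\bibitem{KON} T. G. Kolda, D. P. O'Leary and L. Nazareth. BFGS with update skipping and varying memory. \emph{SIAM J. Optim.} 8 (1998), 1060--1083.

\bibitem{LNLS} Z. Liu, Y. Ni, H. Liu and W. Sun. A new subspace minimization conjugate gradient method for unconstrained minimization. arXiv:2303.13345, 2023.

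\bibitem{Naz} L. Nazareth. A conjugate direction algorithm without line searches. \emph{J. Optim. Theory Appl.} 23 (1977), 373--387.

\bibitem{NW} J. Nocedal and S. J. Wright. \emph{Numerical Optimization}. 2nd ed., Springer, 2006.

\bibitem{SLPB} D. Scieur, L. Liu, T. Pumir and N. Boumal. Generalization of quasi-Newton methods: application to robust symmetric multisecant updates. arXiv:2011.03358, 2020.

\bibitem{XLSY} Y. Xie, J.-P. Liu, C. Sun and Y.-X. Yuan. New gradient methods with 3-dimensional quadratic termination. arXiv:2602.13141, 2026.

\end{thebibliography}

\end{document}
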